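# The Price of Nonnegativity in Inhomogeneous Hyperedge Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inhomogeneous hypergraph clustering replaces each hyperedge by a graph whose cuts approximate the costs of splitting the hyperedge. The optimization problem that selects this graph allows negative weights, whereas the subsequent spectral analysis requires nonnegative ones. We ask how much accuracy is lost by forbidding negative weights, and show that for submodular costs the worst-case loss is polylogarithmic. On a hyperedge with $n$ vertices it is always $O(\log n)$. It can be as large as $(\log n)^{1/4-o(1)}$, even when a signed graph matches every cost within a factor $1+\varepsilon$. The upper bound follows from a characterization: one combinatorial parameter, the effective size of the hyperedge, determines its optimal approximation ratio up to a factor $O(\log n)$.

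## 1 Introduction

Many hypergraph partitioning methods first convert the hypergraph into a graph. Li and Milenkovic [1] extended this approach to inhomogeneous hyperedges, in which each way of splitting a hyperedge has its own cost. They project a hyperedge by solving a linear program for the graph whose cuts best approximate these costs. The approximation ratio of the projection then controls the quality of the spectral partition.

The variables of this program have no sign constraints, but the partitioning guarantee assumes that the final graph has nonnegative weights. For general costs the two requirements cannot be reconciled, since a three-vertex hyperedge may have an exact signed projection and no nonnegative one [1, Example 3.1]. For submodular costs on $n$ vertices, a nonnegative projection with ratio $n-1$ always exists [2]. This bound leaves open the possibility that a hyperedge has an almost exact signed projection while all its nonnegative projections have ratio of order $n$.

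To our knowledge, the gap between the two problems has not been studied. We prove that it is at most $O(\log n)$, and that it cannot be bounded by a constant or by any power of $\log n$ below $1/4$.

The proof of the upper bound also identifies the hyperedges that can be projected well. In a graph, the maximum cut is at least a quarter of the total degree, and this remains true after vertices are merged. We show that, up to a logarithmic factor, failure of this inequality is the only obstruction to approximating a symmetric submodular function by a graph. All proofs appear in the appendices.

## 2 Preliminaries and Problem Formulation

Consider a hyperedge with vertex set $V$, where $n=|V|\ge2$. A *submodular weight* on $V$ is a function $f:2^V\to\mathbb R_{\ge0}$ such that
$$f(\emptyset)=0,\qquad f(S)=f(V\setminus S),\qquad f(S)+f(T)\ge f(S\cap T)+f(S\cup T).$$
This function is denoted $w_e$ in [1]. For real weights $w_{xy}$ on the pairs of $V$, put
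$$\operatorname{cut}_w(S)=\sum_{x\in S,\ y\notin S}w_{xy}.$$
For $f\not\equiv0$, the projection problem of [1] is
$$\min_{w,\beta}\ \beta\quad\text{s.t.}\quad f(S)\le \operatorname{cut}_w(S)\le\beta f(S)\quad\text{for all }S\subseteq V. \tag{1}$$
Let $\beta_\pm(f)$ be its optimal value, and let $\beta_+(f)$ be the optimal value under the additional constraint $w\ge0$. By [2],
$$1\le\beta_\pm(f)\le\beta_+(f)\le n-1.$$
Our task is to bound the *price of nonnegativity* $\beta_+(f)/\beta_\pm(f)$.

## 3 Signed and Nonnegative Hyperedge Projections

The practical remedy suggested in [1] is to replace negative weights by zero. This operation need not preserve any approximation ratio.

**Example 3.1.** Let $f$ be the cut function of the two unit edges $\{1,2\}$ and $\{3,4\}$. For $0<\eta<1$, take
$$w_{12}=w_{34}=\frac1{1-\eta},\qquad w_{14}=w_{23}=\frac\eta{1-\eta},\qquad w_{13}=w_{24}=-\frac\eta{1-\eta}.$$
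With $a=1_S(1)-1_S(2)$ and $b=1_S(3)-1_S(4)$, we have $f(S)=a^2+b^2$ and $\operatorname{cut}_w(S)=(a^2+b^2+2\eta ab)/(1-\eta)$. The ratio is therefore $(1+\eta)/(1-\eta)$. After the negative weights are removed, the set $\{1,2\}$ has a positive cut and zero cost, so the ratio is infinite.

**The effective size of a hyperedge.** We instead compare both optima with a quantity that is defined without reference to graphs.

**Definition 3.1.** For a partition $\mathcal P$ of $V$, let $\mathcal U(\mathcal P)$ be the family of unions of its parts. The *effective size* $\kappa(f)$ is the least $K\ge0$ such that
$$\sum_{C\in\mathcal P}f(C)\le K\max_{U\in\mathcal U(\mathcal P)}f(U)\quad\text{for every partition }\mathcal P. \tag{2}$$

A homogeneous hyperedge, whose nontrivial splits all have the same cost, has effective size $n$. A graph cut function has effective size at most $4$.

**Theorem 3.2.** Every nonzero submodular weight $f$ on $n$ vertices satisfies
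$$\frac{\kappa(f)}4\le\beta_\pm(f)\le\beta_+(f)\le256\,\kappa(f)\ln n.$$
In particular, $\beta_+(f)\le1024\,\beta_\pm(f)\ln n$. The upper bound is achieved by a convex combination of weighted spanning trees.

A signed cut function is a quadratic polynomial in the indicator vector of $S$. Polynomials of any bounded degree offer no more than a logarithmic advantage either.

**Theorem 3.3.** Let $f$ be a nonzero submodular weight on $n$ vertices. Suppose that a real polynomial $p$ of degree at most $r$ satisfies $f(S)\le p(1_S)\le\beta f(S)$ for all $S$. Then $\kappa(f)\le r^2\beta$, and hence $\beta_+(f)\le256\,r^2\beta\ln n$.

**Negative weights can help.** If $f=\operatorname{cut}_w$ exactly, then $2w_{xy}=f(\{x\})+f(\{y\})-f(\{x,y\})\ge0$. Thus $\beta_\pm(f)=1$ implies $\beta_+(f)=1$. The next result shows that this implication has no approximate version independent of $n$.

**Theorem 3.4.** For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for all sufficiently large $n$, some submodular weight $f$ on $n$ vertices satisfies
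$$\beta_\pm(f)\le1+\varepsilon,\qquad \beta_+(f)\ge c_\varepsilon\left(\frac{\ln n}{\ln\ln n}\right)^{1/4}.$$
The signed graph can be chosen to have a positive semidefinite Laplacian.

The comparison between effective size and signed projections must also lose a power of the logarithm.

**Theorem 3.5.** For infinitely many $n$, there is a sum $f$ of homogeneous hyperedge weights on $n$ vertices with
$$\kappa(f)\le6,\qquad \beta_\pm(f)=\Omega\!\left(\sqrt{\frac{\ln n}{\ln\ln n}}\right).$$

**Remark 3.1.** We do not determine the optimal exponents of $\ln n$. The exponent lies in $[1/4,1]$ for $\beta_+/\beta_\pm$, and in $[1/2,1]$ for $\beta_+/\kappa$. A better upper bound would need a different construction, because mixtures of dominating trees can lose $\Omega(\log n)$ even for graph cut functions [8].

## 4 Related Work and Discussion

Devanur et al. [2] obtained the bound $\beta_+\le n-1$ from Gomory–Hu trees, and showed that a homogeneous hyperedge requires ratio at least $n/4$. Beideman et al. [3] proved that a polynomial loss remains when the approximating graph is replaced by a hypergraph. These results concern the worst weight of a given size, while Theorem 3.2 estimates the optimum for each individual weight.

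The closest results of that kind concern vertex cut sparsifiers, introduced by Moitra [5]. There, $V$ is a set of terminals in a larger undirected graph, and $f(S)$ is the minimum cut separating $S$ from $V\setminus S$. Such functions have effective size at most $4$. Indeed, the Lovász–Cherkassky theorem (see [9]) gives a multiflow of value $\frac12\sum_Cf(C)$ between distinct parts of any partition, and a random union of parts separates half of this flow in expectation.

For this special class, Naor [7] recently proved $\beta_+=O(\sqrt{\log n})$, which is stronger than our bound. Makarychev and Makarychev [6] give a lower bound of $\Omega(\sqrt{\log n}/\log\log n)$. They also remark that negative coefficients do not improve *flow* sparsifiers. The sparsifier upper bounds work with the nonterminal vertices of a given nonnegative graph, whereas Theorem 3.2 assumes no underlying graph. Theorem 3.5 differs from the lower bound in [6] in that it also applies to signed projections.

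Several of our tools have earlier sources. The minimax argument over trees follows Räcke [4], and the use of metric hierarchies goes back to Bartal [10]. Lemma A.1 is a form of the uncrossing argument in Razborov's bound on submodular complexity measures [11]. Theorem 3.3 uses symmetrization and Markov's inequality as in Nisan and Szegedy [12].

The proof of Theorem 3.4 rests on the principle that a set of finite perimeter resembles a half-space at most scales, as in the quantitative differentiation of Cheeger, Kleiner and Naor [13]. We measure this resemblance by the deficit in the Gaussian gradient bound of Bakry and Ledoux [14], a barycenter deficit of the kind studied by Eldan [15]. Recovering a perimeter from nonlocal energies is in the spirit of [16].

The recursive graphs in Theorem 3.5 were used by Lee and Raghavendra [17]. The sensitivity of symmetric submodular functions to more than pairwise marginals was studied, for maximization, in [18].

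## 5 Applications

**Spectral partitioning without a sign assumption.** Theorem 3.1 of [1] states that if every hyperedge is projected with ratio at most $B$ and the merged weights are nonnegative, then spectral partitioning returns a normalized cut of value $\alpha^*$ with $(\alpha^*)^2\le8B^3\alpha_{\mathcal H}$. Here $\alpha_{\mathcal H}$ is the optimal normalized cut.

Suppose that all hyperedges are submodular, have size at most $\delta$, and have effective size at most $\kappa$. Solving (1) with $w\ge0$ then gives this guarantee with
$$B=\min\{\delta-1,\ 256\,\kappa\ln\delta\}.$$
If the hyperedges have signed projections of ratio $\beta$, one may take $\kappa=4\beta$. The constants are large, so the improvement concerns large hyperedges.

**Projection of a whole hypergraph.** Consider a hypergraph on $n$ vertices whose hyperedges have size at most $r$ and arbitrary symmetric weights with $w_e(\emptyset)=0$. Problem (1) may be infeasible for individual hyperedges [1, Example 3.2]. However, the total cost $f(S)=\sum_ew_e(S\cap e)$ is a polynomial of degree at most $r$. Whenever this total is submodular, Theorem 3.3 shows that a nonnegative graph approximates it within $256\,r^2\ln n$. This is an existence statement, since the corresponding program has exponentially many constraints.

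## A Proof of Theorem 3.2

Let $(w,\beta)$ be feasible for (1), and let $U$ be a uniformly random union of parts of $\mathcal P$. Two vertices in different parts are separated by $U$ with probability $1/2$. Whatever the signs of the weights,
$$\sum_{C\in\mathcal P}f(C)\le\sum_{C\in\mathcal P}\operatorname{cut}_w(C)=4\,\mathbb E\operatorname{cut}_w(U)\le4\beta\max_{U\in\mathcal U(\mathcal P)}f(U).$$
This proves the lower bound.

For the upper bound, fix numbers $\lambda_S>0$ for all $S\subseteq V$, and define the metric
$$\operatorname{dist}(x,y)=\sum_S\lambda_S\,|1_S(x)-1_S(y)|.$$
We find a tree that dominates $f$ and has small $\lambda$-weighted cut value, and then apply the minimax theorem.

### A.1 Splitting a submodular weight

The first lemma plays the role of deleting the edges of a cut.

**Lemma A.1.** Let $g$ be a submodular weight on a disjoint union $A\cup B$. For $X\subseteq A$, put
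$$g_A(X)=\tfrac12\,[\,g(X)+g(A\setminus X)-g(A)\,],$$
and define $g_B$ in the same way. Then $g_A$ and $g_B$ are submodular weights, and for all $S\subseteq A\cup B$,
$$0\le g(S)-g_A(S\cap A)-g_B(S\cap B)\le g(A).$$

*Proof.* Both $g(X)$ and $g(A\setminus X)$ are submodular in $X$. The function $g_A$ is symmetric, vanishes at $\emptyset$, and is nonnegative by subadditivity. Set
$$\Sigma=g(S\cap A)+g(A\setminus S)+g(S\cap B)+g(B\setminus S).$$
Since $g(A)=g(B)$, we have $g_A(S\cap A)+g_B(S\cap B)=\Sigma/2-g(A)$. Subadditivity, applied to $S$ and to its complement, gives $\Sigma\ge2g(S)$. On the other hand,
$$g(S\cap A)+g(B\setminus S)=g(S\cap A)+g(S\cup A)\le g(S)+g(A).$$
Adding the same inequality with $A$ and $B$ exchanged gives $\Sigma\le2g(S)+2g(A)$. ∎

A *hierarchy* is obtained from $V$ by repeatedly splitting a cluster into two nonempty clusters, until only singletons remain. Each cluster $C$ carries a submodular weight $f_C$. We set $f_V=f$ and obtain the weights of two children from that of their parent by Lemma A.1. If $A$ is a child of $C$, put $c(C)=f_C(A)$.

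Suppose that a cluster $C$ has been divided into the partition $\mathcal P$ by splitting the clusters in a family $\mathcal S$. Iterating the lemma gives, for every $S\subseteq V$,
$$0\le f_C(S\cap C)-\sum_{D\in\mathcal P}f_D(S\cap D)\le\sum_{D\in\mathcal S}c(D). \tag{3}$$

### A.2 Constructing a hierarchy

Call $c(C)\operatorname{diam}(C)$ the *cost* of splitting $C$, and put $\Lambda(C)=\sum_S\lambda_Sf_C(S\cap C)$.

**Lemma A.2.** A cluster $C$ with $m$ elements can be divided into singletons at total cost at most $64\,\Lambda(C)\ln m$.

*Proof.* We use induction on $m$, the case $m=1$ being trivial. If $\Lambda=\Lambda(C)$ is zero, then $f_C\equiv0$ and all splits are free. Assume that $m\ge2$ and $\Lambda>0$.

Let $\rho>0$ be the least radius of a closed ball, centered in $C$, that contains more than $m/2$ points of $C$. Let $z$ be its center, and write $B(t)=\{x\in C:\operatorname{dist}(z,x)\le t\}$.

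The Lovász extension $y\mapsto\int_0^\infty f_C(\{y>t\})\,dt$ is convex and positively homogeneous on nonnegative vectors [19]. On $C$ we have $\operatorname{dist}(z,\cdot)=\sum_S\lambda_S1_{S'}$, where $S'$ is whichever of $S\cap C$ and $C\setminus S$ omits $z$. By symmetry of $f_C$, it follows that
$$\int_0^\infty f_C(B(t))\,dt\le\Lambda. \tag{4}$$

*First stage.* For each integer $k\ge0$, choose $B_k$ to minimize $f_C$ among the balls $B(t)$ with $2^k\rho\le t<2^{k+1}\rho$. These balls are nested and eventually equal $C$. Working inwards, split $B_{k+1}$ into $B_k$ and $B_{k+1}\setminus B_k$ whenever the latter is nonempty. By (3), this split costs at most $2^{k+3}\rho\,f_C(B_k)$. By (4), the whole stage costs at most $8\Lambda$. The cluster $B_0$ has diameter at most $4\rho$, and every other resulting cluster has fewer than $m/2$ elements.

*Second stage.* Sample each $S\subseteq V$ independently with probability $1-e^{-2\lambda_S/\rho}$. For each sampled set in turn, split along it all current clusters inside $B_0$ that it divides. By (3), processing $S$ costs at most $4\rho\,f_C(S\cap C)$. The expected cost of this stage is therefore at most $8\Lambda$.

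Two points $x,y\in B_0$ remain together with probability $e^{-2\operatorname{dist}(x,y)/\rho}$. By minimality of $\rho$, at most $m/2$ points of $C$ are at distance less than $\rho$ from any given $x\in C$. Hence, for every $x\in C$, the cluster containing $x$ after both stages has expected size at most $m(1+e^{-2})/2$.

Let $M$ be the largest cluster size after both stages. Summing over $x$ gives $\mathbb EM^2\le m^2(1+e^{-2})/2<m^2e^{-1/2}$. By Jensen's inequality, $\mathbb E\ln M<\ln m-1/4$. Some outcome therefore satisfies
$$(\text{cost of both stages})+64\Lambda\ln M<64\Lambda\ln m.$$
In this outcome $M<m$. By (3), the resulting clusters $D$ satisfy $\sum_D\Lambda(D)\le\Lambda$. By induction, they can be divided into singletons at total cost at most $64\Lambda\ln M$. ∎

### A.3 From a hierarchy to a graph

Let $T$ be a rooted spanning tree on $V$. For an edge $a$, let $T_a$ be the set of vertices below it, and give $a$ the weight $f(T_a)$. The resulting cut function satisfies
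$$\operatorname{cut}_T\ge f. \tag{5}$$
This is shown for Gomory–Hu trees in [2], and it holds for every tree. Indeed, symmetry and submodularity give
$$f(X\triangle Y)\le f(X\setminus Y)+f(Y\setminus X)\le f(X)+f(Y),$$
and a set that omits the root is the symmetric difference of the sets $T_a$ over the edges it cuts.

Take the hierarchy given by Lemma A.2 for $C=V$. For $i\in\mathbb Z$, let $\mathcal P_i$ be the partition into maximal clusters of diameter at most $2^i$. If $U\in\mathcal U(\mathcal P_i)$, then $f_D(U\cap D)=0$ for every $D\in\mathcal P_i$. Thus (2) and (3) yield
$$\sum_{C\in\mathcal P_i}f(C)\le\kappa(f)\sum_{D:\ \operatorname{diam}(D)>2^i}c(D). \tag{6}$$

Order $V$ linearly and take its least element as the root. For any other vertex $x$, let $i(x)$ be the largest $i$ for which $x$ is the least element of its part in $\mathcal P_i$, and call that part $C_x$. Join $x$ to the least element of its part in $\mathcal P_{i(x)+1}$.

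In the resulting tree $T$, the path from $y$ to the root visits exactly the least elements of the parts containing $y$. The edge above $x$ therefore has weight $f(C_x)$, and its ends are at distance at most $2^{i(x)+1}$. Using (6) and Lemma A.2,
$$\sum_S\lambda_S\operatorname{cut}_T(S)\le\sum_i2^{i+1}\sum_{C\in\mathcal P_i}f(C)\le4\kappa(f)\sum_Dc(D)\operatorname{diam}(D)\le256\,\kappa(f)\ln n\sum_S\lambda_Sf(S).$$

There are finitely many trees, so by continuity such a tree exists for every $\lambda\ge0$. The minimax theorem gives a distribution on trees with $\mathbb E\operatorname{cut}_T(S)\le256\,\kappa(f)\ln n\cdot f(S)$ for all $S$. By (5), the average of these weighted trees is the required graph. ∎

## B Proof of Theorem 3.3

Fix a partition $\mathcal P$ and put $M=\max_{U\in\mathcal U(\mathcal P)}f(U)$. Let $U_t$ contain each part independently with probability $t$. Then $\phi(t)=\mathbb E\,p(1_{U_t})$ is a polynomial of degree at most $r$ that maps $[0,1]$ into $[0,\beta M]$. Markov's inequality for polynomials gives $\phi'(0)\le r^2\beta M$. Since $p(0)=0$,
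$$\sum_{C\in\mathcal P}f(C)\le\sum_{C\in\mathcal P}p(1_C)=\phi'(0)\le r^2\beta M.$$
Hence $\kappa(f)\le r^2\beta$, and Theorem 3.2 applies. ∎

## C Proof of Theorem 3.4

The vertices will be small cubes in a $d$-dimensional torus. The weight will be a smoothed perimeter that charges a surface according to the $\ell_\infty$ norm of its unit normal. A signed quadratic form reproduces this charge on half-spaces, and averaging over many scales extends the agreement to all sets. Nonnegative graphs lose a factor of order $\sqrt d$.

### C.1 The construction

Fix a small $\varepsilon>0$, and let $d$ be a perfect square that is sufficiently large in terms of $\varepsilon$. In this appendix, $C$ and $c$ denote positive absolute constants. Set
$$R=\frac{\sqrt{\ln d}}\varepsilon,\quad L=\frac{d\ln d}{\varepsilon^{6}},\quad s_1=\frac1d,\quad s_0=e^{-L}s_1,\quad \sigma=s_0^2,\quad N=\lceil s_0^{-3}\rceil,\quad n=N^d.$$
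Then $\ln n\le8dL$, $\ \sigma\le s_0/d$ and $\sigma\sqrt{\ln n}\le s_0$. Averages over scales are denoted by
$$\langle a_s\rangle=\frac1L\int_{s_0}^{s_1}a_s\,\frac{ds}s.$$

Divide $\mathbb T=\mathbb R^d/\mathbb Z^d$ into the $n$ cubes $x+[0,1/N)^d$ with $x\in N^{-1}\mathbb Z^d/\mathbb Z^d$. These cubes form $V$, and we identify a set of cubes with its union. Unspecified integrals and $\|\cdot\|_1$ refer to Lebesgue measure on $\mathbb T$. For vectors, $|\cdot|$ is the Euclidean norm and $|\cdot|_\infty$ is the maximum norm.

Let $Z$ be a standard Gaussian vector in $\mathbb R^d$, with law $\gamma$ and density $\varphi_d$. Let $X$ be uniform on $\mathbb T$ and independent of $Z$, and put $P_sv(x)=\mathbb E\,v(x+sZ)$. For measurable $A\subseteq\mathbb T$, define
$$G(A)=\frac1\sigma\,\mathbb P[1_A(X)\ne1_A(X+\sigma Z)]=\frac1\sigma\|1_A-P_\sigma1_A\|_1,$$
$$F_s(A)=\inf_{v\ \text{Lipschitz}}\left\{\int|\nabla v|_\infty+\frac1s\|v-1_A\|_1\right\},\qquad f(A)=\langle F_s(A)\rangle+\frac{G(A)}{\sqrt d}.$$

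On $V$, the function $G$ is a nonnegative graph cut function. Each $F_s$ vanishes at $\emptyset$ and is symmetric, as one sees by replacing $v$ with $1-v$. It is also submodular. Given candidates $v,v'$ for $A,A'$, use $\min(v,v')$ for $A\cap A'$ and $\max(v,v')$ for $A\cup A'$. This preserves the sum of the gradient terms and does not increase the sum of the other terms. Thus $f$ is a submodular weight.

For real $g\in L_2(\gamma)$, let $\mathcal Fg$ be the unitary Fourier transform, with kernel $(2\pi)^{-d/2}e^{-i\xi\cdot z}$, of $(g-\mathbb Eg(Z))\sqrt{\varphi_d}$. Put
$$Q(g)=\pi R\int_{|\xi|_\infty>R}|\mathcal Fg(\xi)|^2\,d\xi.$$
This is a positive semidefinite quadratic form that vanishes on constants and satisfies $Q(g)\le\pi R\,\mathbb Eg(Z)^2$. With $A_{x,s}=\{z\in\mathbb R^d:x+sz\in A\}$, define
$$q_s(A)=\frac1s\int Q(1_{A_{x,s}})\,dx,\qquad q(A)=\langle q_s(A)\rangle+\frac{G(A)}{\sqrt d}.$$
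On $V$, the function $q$ is given by a positive semidefinite matrix with zero row sums. It is therefore the cut function of a signed graph with this Laplacian.

We show that $|q-f|\le C\varepsilon f$. In Sections C.2 and C.4, $A$ is a fixed nonempty proper union of cubes, and we omit it from the notation.

### C.2 Approximation by half-spaces

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $I=\varphi\circ\Phi^{-1}$. This function is concave and symmetric about $1/2$. It satisfies $I''=-1/I$ and $t(1-t)\le2I(t)$.

Write $u_s=P_s1_A$, a smooth function with values in $(0,1)$. For each $(x,s)$, let $\nu$ be the unit vector in the direction of $\nabla u_s(x)$, or $e_1$ if the gradient vanishes. Choose $\theta$ so that the half-space $H_{x,s}=\{z:z\cdot\nu\ge\theta\}$ has Gaussian measure $u_s(x)=\gamma(A_{x,s})$.

We have $\mathbb E[(Z\cdot\nu)1_{H_{x,s}}(Z)]=\varphi(\theta)=I(u_s(x))$ and $\mathbb E[Z1_{A_{x,s}}(Z)]=s\nabla u_s(x)$. Hence
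$$D_s(x):=I(u_s(x))-s|\nabla u_s(x)|=\int_{A_{x,s}\triangle H_{x,s}}|z\cdot\nu-\theta|\,d\gamma(z)\ge0. \tag{7}$$
Put $J(s)=s^{-1}\int I(u_s)$.

**Lemma C.1.** We have $F_s\le10G$ for $s\ge\sigma$, and $J(s)\le CG$ for $s\ge s_0$. Moreover,
$$\Big\langle\frac1s\int D_s\Big\rangle\le\frac{CG}L,\qquad \Big\langle\frac1s\int\gamma(A_{x,s}\triangle H_{x,s})\,dx\Big\rangle\le\frac{CG}{\sqrt L}. \tag{8}$$

*Proof.* For $0<a\le1/4$, let $\chi_a$ equal $0$ on $[0,a]$, equal $1$ on $[1-a,1]$, and be linear in between. Take $v=\chi_{1/4}(u_\sigma)$. The set $\{1/4\le u_\sigma\le3/4\}$ has measure at most $4\sigma G$, and $|\nabla u_\sigma|\le1/\sigma$ by (7). Therefore
$$\|v-1_A\|_1\le2\sigma G,\qquad\int|\nabla v|\le8G,\qquad\int I(v)\le4\sigma G.$$
This proves the bound on $F_s$.

Bobkov's inequality [20] states that $I(\mathbb Eg(Z))\le\mathbb E\sqrt{I(g(Z))^2+|\nabla g(Z)|^2}$ for Lipschitz $g:\mathbb R^d\to[0,1]$. Applying it to $g(z)=v(x+s_0z)$ and integrating over $x$ gives $\int I(P_{s_0}v)\le12s_0G$.

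The concave nondecreasing function $\omega(t)=I(\min\{t,1/2\})$ satisfies $|I(t)-I(t')|\le\omega(|t-t'|)$. By Jensen's inequality,
$$\int I(u_{s_0})\le12s_0G+\omega(2\sigma G).$$
Some cube in $A$ shares a facet with a cube outside $A$. Their points are within distance $2\sqrt d/N\le\sigma$, where the density of $\sigma Z$ is at least $1$. Thus $\sigma G\ge n^{-2}$. Since $\omega(t)/t$ is nonincreasing and $I(n^{-2})\le Cn^{-2}\sqrt{\ln n}$, we obtain
$$\omega(2\sigma G)\le C\sigma G\sqrt{\ln n}\le Cs_0G.$$
Hence $J(s_0)\le CG$.

Next, $\partial_su_s=s\Delta u_s$. Integrating by parts and using $I''=-1/I$ and (7),
$$-sJ'(s)=\frac1s\int\left(I(u_s)-\frac{s^2|\nabla u_s|^2}{I(u_s)}\right)\ge\frac1s\int D_s.$$
So $J$ is nonincreasing, and integration against $ds/s$ gives the first bound in (8).

Finally, the sets $H_{x,s}\setminus A_{x,s}$ and $A_{x,s}\setminus H_{x,s}$ have equal Gaussian measure. One of them lies on a side of the hyperplane where $\varphi(z\cdot\nu)\le\varphi(\theta)$. Divide this set according to whether $|z\cdot\nu-\theta|\le\eta$. By (7),
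$$\gamma(A_{x,s}\triangle H_{x,s})\le2\eta\,I(u_s(x))+2D_s(x)/\eta.$$
Taking $\eta=L^{-1/2}$ proves the second bound. ∎

### C.3 The quadratic form on a half-space

**Lemma C.2.** Let $H=\{z:z\cdot\nu\ge\theta\}$ with $|\nu|=1$. Then $Q(1_H)\le(1+2\varepsilon)\varphi(\theta)|\nu|_\infty$. If $\gamma(H)\in[\varepsilon,1-\varepsilon]$, then also $Q(1_H)\ge(1-2\varepsilon)\varphi(\theta)|\nu|_\infty$.

*Proof.* By complementation we may assume $\theta\ge0$. Put
$$p=\gamma(H),\qquad h(y)=(1_{y\ge\theta}-p)\sqrt{\varphi(y)},\qquad k(y)=\tfrac12(y-\theta)h(y).$$
In the sense of distributions, $h'+\frac\theta2h=\sqrt{\varphi(\theta)}\,\delta_\theta-k$. The unitary Fourier transforms thus satisfy
$$(i\tau+\theta/2)\,\hat h(\tau)=\sqrt{\varphi(\theta)/2\pi}\;e^{-i\tau\theta}-\hat k(\tau).$$
Since $\varphi(\theta+t)\le\varphi(\theta)e^{-t^2/2}$ for $t\ge0$, and $p\le e^{-\theta^2/2}$,
$$\int_{\mathbb R}k^2\le\int_0^\infty t^2\varphi(\theta+t)\,dt+p^2(1+\theta^2)\le C\varphi(\theta).$$
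Let $m(t)=\int_{|\tau|>t}|\hat h(\tau)|^2d\tau$. The triangle inequality in $L_2$ gives
$$\left|\sqrt{\frac{m(t)}{\varphi(\theta)}}-\left(\frac1\pi\int_t^\infty\frac{d\tau}{\tau^2+\theta^2/4}\right)^{1/2}\right|\le\frac Ct.$$
As $t\to\infty$, it follows that $m(t)\le(1+o(1))\varphi(\theta)/(\pi t)$ uniformly in $\theta$. The matching lower bound holds uniformly for bounded $\theta$.

The transform $\mathcal F1_H$ factors along $\nu$ and $\nu^\perp$, so
$$Q(1_H)=\pi R\int_{\mathbb R}\mathbb P\big[|\tau\nu+W|_\infty>R\big]\,|\hat h(\tau)|^2\,d\tau,$$
where $W$ is a centered Gaussian vector with covariance $\frac14(\mathrm{Id}-\nu\nu^{\mathsf T})$. A union bound gives $\mathbb P[|W|_\infty>\varepsilon R]\le2de^{-2\ln d}=2/d$. Also $m(0)=p(1-p)\le2\varphi(\theta)$. Therefore
$$\Big(1-\frac2d\Big)\pi R\,m\!\left(\frac{(1+\varepsilon)R}{|\nu|_\infty}\right)\le Q(1_H)\le\pi R\,m\!\left(\frac{(1-\varepsilon)R}{|\nu|_\infty}\right)+\frac{4\pi R}d\,\varphi(\theta).$$
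We have $d^{-1/2}\le|\nu|_\infty\le1$, while $R\to\infty$ and $R/\sqrt d\to0$ as $d\to\infty$. Both claims follow for large $d$. ∎

### C.4 Accuracy of the signed projection

Since $\sqrt Q$ is a seminorm,
$$|Q(1_{A_{x,s}})-Q(1_{H_{x,s}})|\le\varepsilon\,Q(1_{H_{x,s}})+\frac{2\pi R}\varepsilon\,\gamma(A_{x,s}\triangle H_{x,s}).$$
By (7), the parameters of $H_{x,s}$ satisfy
$$s|\nabla u_s|_\infty\le\varphi(\theta)|\nu|_\infty\le s|\nabla u_s|_\infty+D_s.$$
Put $\Omega_s=\{\varepsilon\le u_s\le1-\varepsilon\}$, and note that $R/(\varepsilon\sqrt L)=\varepsilon/\sqrt d$. Lemmas C.1 and C.2 now give
$$(1-3\varepsilon)\Big\langle\int_{\Omega_s}|\nabla u_s|_\infty\Big\rangle-\frac{C\varepsilon G}{\sqrt d}\ \le\ \langle q_s\rangle\ \le\ (1+4\varepsilon)\Big\langle\int|\nabla u_s|_\infty\Big\rangle+\frac{C\varepsilon G}{\sqrt d}. \tag{9}$$

It remains to compare these integrals with $F_s$. For any Lipschitz $v$,
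$$\nabla u_s(x)=P_s\nabla v(x)+s^{-1}\,\mathbb E[Z\,(1_A-v)(x+sZ)].$$
As $\mathbb E|Z|_\infty\le d$, this implies
$$\int|\nabla u_s|_\infty\le F_{s/d}. \tag{10}$$

In the other direction, $P_s$ is self-adjoint with spectrum in $[0,1]$, so $\int1_Au_s\ge\int u_s^2$. For $s\ge s_0$ we get
$$\|u_s-1_A\|_1=2\int1_A(1-u_s)\le2\int u_s(1-u_s)\le4sJ(s)\le CsG.$$
Using $v=\chi_\varepsilon(u_s)$ in the definition of $F$ at scale $d\cdot s$ yields
$$F_{d\cdot s}\le\frac1{1-2\varepsilon}\int_{\Omega_s}|\nabla u_s|_\infty+\frac{CG}d. \tag{11}$$

Multiplying or dividing $s$ by $d$ shifts the interval of averaging by $\ln d$ on the logarithmic scale. All scales involved are at least $\sigma$, so $0\le F_s\le10G$ there. Hence $\langle F_{s/d}\rangle$ and $\langle F_{d\cdot s}\rangle$ differ from $\langle F_s\rangle$ by at most $10G\ln d/L\le10G/d$.

Combining (9)–(11), and taking $d\ge\varepsilon^{-2}$, we obtain
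$$|q-f|\le5\varepsilon\langle F_s\rangle+\frac{C\varepsilon G}{\sqrt d}\le C\varepsilon f.$$
Thus $\beta_\pm(f)\le(1+C\varepsilon)/(1-C\varepsilon)$.

### C.5 The lower bound for nonnegative projections

For $k\in\mathbb Z^d$ with $\sum_j|k_j|\le d$, and for $t\in[0,1)$, consider the striped set
$$B_{k,t}=\{x\in\mathbb T:\ (k\cdot x-t)\bmod1\in[0,1/2)\}.$$
Let $A_{k,t}$ be the union of the cubes $x+[0,1/N)^d$ whose corner $x$ lies in $B_{k,t}$. The two sets differ in measure at most $4d/N$. Changing a set on measure $\mu$ changes $f$ by at most $3\mu/\sigma$, so $|f(A_{k,t})-f(B_{k,t})|\le1$.

If $k\in\{-1,0,1\}^d$, smoothing the indicator of $B_{k,t}$ gives $F_s(B_{k,t})\le2|k|_\infty\le2$. Also $G(B_{k,t})\le2\,\mathbb E|k\cdot Z|\le2\sqrt d$. Therefore
$$f(A_{k,t})\le5\qquad\text{for }k\in\{-1,0,1\}^d. \tag{12}$$

If $k=\sqrt d\,e_j$, put $\zeta(x)=-\partial_j\cos(2\pi(k\cdot x-t))$. For every Lipschitz $v$, integration by parts gives
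$$2\sqrt d=\int1_{B_{k,t}}\,\zeta\le\int|\partial_jv|+2\pi\sqrt d\,\|v-1_{B_{k,t}}\|_1.$$
For $s\le s_1$ we have $2\pi\sqrt d\le1/s$, so $F_s(B_{k,t})\ge2\sqrt d$. Therefore
$$f(A_{k,t})\ge\sqrt d\qquad\text{for }k=\sqrt d\,e_j. \tag{13}$$

We now show that a nonnegative graph cannot charge the second family much more than the first. Write $[a]$ for the distance from $a$ to the nearest integer. Index the cubes by their corners. For uniform $t$,
$$\mathbb E_t\operatorname{cut}_w(A_{k,t})=2\sum_{\{x,x'\}}w_{xx'}\,[k\cdot(x-x')]. \tag{14}$$
Represent $x-x'$ by $y\in[-1/2,1/2]^d$, and put $\ell=\min\{|y|,1\}$. For uniform $j$, Cauchy–Schwarz gives $\mathbb E_j[\sqrt d\,y_j]\le\ell$.

Let $K$ have independent coordinates equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$, and put $Y=|\sin(\pi K\cdot y)|\le\pi[K\cdot y]$. Then
$$\mathbb EY^2=\tfrac12\Big(1-\prod_j\cos^2\pi y_j\Big)\ge\tfrac12\big(1-e^{-4|y|^2}\big)\ge c\ell^2,$$
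$$\mathbb EY^4\le\min\{1,\ \pi^4\,\mathbb E(K\cdot y)^4\}\le C\ell^4.$$
By Hölder's inequality, $\mathbb EY\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}\ge c\ell$. Hence
$$\mathbb E_j[\sqrt d\,y_j]\le C\,\mathbb E_K[K\cdot y].$$

Suppose that $(w,\beta)$ is feasible for (1) and $w\ge0$. We may multiply the last inequality by $w_{xx'}$ and sum over pairs. By (12)–(14),
$$\sqrt d\le\mathbb E_{j,t}\operatorname{cut}_w(A_{\sqrt d\,e_j,t})\le C\,\mathbb E_{K,t}\operatorname{cut}_w(A_{K,t})\le5C\beta.$$
Thus $\beta_+(f)\ge c\sqrt d$.

Finally, given any large number $n'$ of vertices, take the largest square $d$ with $8\varepsilon^{-6}d^2\ln d\le\ln n'$. Then $n\le n'$ and $\sqrt d\ge c_\varepsilon(\ln n'/\ln\ln n')^{1/4}$. Add $n'-n$ vertices on which neither $f$ nor $q$ depends. Their singleton costs are zero, so they are isolated in every nonnegative projection, and both bounds persist. Rescaling $\varepsilon$ completes the proof. ∎

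## D Proof of Theorem 3.5

Let $r\ge4$ be an integer and put $L=r^2$. The graph $\Gamma_0$ is a single edge $st$. To obtain $\Gamma_{i+1}$, replace every edge $a$ of $\Gamma_i$ by $r$ paths of length two, whose new midpoints form a set $M_a$. Let $V$ be the vertex set of $\Gamma_L$, so that $\ln n=\Theta(r^2\ln r)$. Define
$$f(S)=r^{1-L}\operatorname{cut}_{\Gamma_L}(S)+\sum_{i=0}^{L-1}r^{-i}\,\big|\{a\in E(\Gamma_i):\ \emptyset\ne S\cap M_a\ne M_a\}\big|.$$

**The effective size.** Fix a partition $\mathcal P$, and call an edge *crossing* if its ends lie in different parts. Let $g_i$ be $r^{-i}$ times the number of crossing edges of $\Gamma_i$, and let $k_a$ be the number of parts that meet $M_a$.

If $a$ is crossing, each of its $r$ paths contains a crossing edge. In any case, at least $k_a-2$ midpoints lie in parts that contain neither end of $a$, and their paths contain two crossing edges. Hence
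$$g_{i+1}\ge g_i+r^{-i-1}\sum_{a\in E(\Gamma_i)}(k_a-2)_+.$$
Put $h=\sum_{i<L}r^{-i}|\{a\in E(\Gamma_i):k_a\ge2\}|$. Summing the last inequality over $i$ gives
$$\sum_{C\in\mathcal P}f(C)=2rg_L+2h+\sum_{i<L}r^{-i}\sum_{a\in E(\Gamma_i)}(k_a-2)_+\le3rg_L+2h.$$
A uniformly random union of parts has expected cost at least $(rg_L+h)/2$. Thus $\kappa(f)\le6$.

**Signed projections.** Consider two distributions on the subsets of an $r$-element set.

1. The distribution $\pi_1$ is uniform on the subsets of size $1$ or $r-1$.
2. The distribution $\pi_2$ returns a uniformly random subset with probability $4/r$. Otherwise it returns the empty set or the full set, with equal probabilities.

Both are invariant under complementation, and both separate any two given elements with probability $2/r$. They therefore have the same one-point and two-point marginals.

For $b\in\{1,2\}$, build a random set $S_b$ level by level, starting with $s\in S_b$ and $t\notin S_b$. If an edge $a$ is not cut, place all of $M_a$ on the side of its ends. If it is cut, draw $S_b\cap M_a$ independently from $\pi_b$. Exactly $r^i$ edges of $\Gamma_i$ are cut, so
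$$\mathbb Ef(S_1)=r+L\ge r^2,\qquad\mathbb Ef(S_2)\le r+\frac{4L}r=5r.$$

The sets $S_1$ and $S_2$ have the same two-point marginals, by induction on the number of levels. Indeed, $\Gamma_i$ consists of $2r$ copies of $\Gamma_{i-1}$, each joining a vertex of $M_{st}$ to $s$ or to $t$. Given $S_b\cap M_{st}$, the copies are independent, and the law of each depends only on the side of its end in $M_{st}$. The joint law of two vertices is therefore determined by the marginals of order at most two of $\pi_b$ and of the process on $\Gamma_{i-1}$.

It follows that $\mathbb E\operatorname{cut}_w(S_1)=\mathbb E\operatorname{cut}_w(S_2)$ for all real weights $w$. Every feasible pair $(w,\beta)$ in (1) then satisfies $r^2\le5r\beta$. Hence
$$\beta_\pm(f)\ge\frac r5=\Omega\!\left(\sqrt{\frac{\ln n}{\ln\ln n}}\right).\qquad∎$$
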